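# An elementary proof of the oracle inequalities for quadratic functional estimation under multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the data-driven spectral cut-off estimator of a quadratic functional proposed by Neubert, Comte and Johannes for observations with multiplicative error. We give a short, self-contained proof of its oracle inequalities, keeping the estimator and the penalties unchanged. The only concentration tool is the scalar Bernstein inequality, whose proof is included. For the fully data-driven estimator, the argument lowers the moment assumption from order eight to order four. One constant in the original statement of that result has to be corrected, and we show by an example that the correction is necessary.

*Keywords:* Decoupling, Goldenshluger–Lepski method, Mellin transform, Multiplicative measurement errors, Quadratic functional

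## 1 Introduction

Let $X$ and $U$ be independent positive random variables, where $X$ has an unknown density $f$ and $U$ has a known density $\varphi$. From $n$ independent copies of $Y=XU$ one wishes to estimate a weighted squared $\mathbb L^2$-norm of the Mellin transform of $f$. Suitable weights give the squared norm of $f$, of a derivative of $f$, or of the survival function of $X$.

Adaptive estimators of quadratic functionals are constructed by Laurent and Massart (2000) in Gaussian models, and by Laurent (2005) and Giné and Nickl (2008) for directly observed samples. Butucea (2007) treats additive errors. For multiplicative errors, Neubert, Comte and Johannes (2024), henceforth NCJ, combine the spectral cut-off of Brenner Miguel et al. (2021) with a selection rule in the style of Goldenshluger and Lepski (2011). Their main results are oracle inequalities for a partially data-driven penalty (their Theorem 4.1) and for a fully data-driven one (their Theorem 4.7). Johannes and Neubert (2025) study the associated testing problem.

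The proof in NCJ treats a linear statistic and a canonical U-statistic separately, each with its own truncation, in seven lemmas. It relies on the exponential inequality for canonical U-statistics of Giné et al. (2000) and Houdré and Reynaud-Bouret (2003), which is in turn derived from Talagrand's inequality for empirical processes.

In this work we truncate each increment of the estimator once and bound a single moment of the truncated increment. The key point is that the U-statistic is a quadratic form associated with a multiplier $a$. By decoupling, its moments are controlled by those of the norm of $aS$, where $S$ is a sum of independent random functions. Apart from a diagonal term, the square of this norm is the same quadratic form with multiplier $a^2$. The estimate therefore closes on itself, and it remains to solve a quadratic inequality.

This device comes from proofs of the Hanson–Wright inequality. For the passage to the squared matrix see Diakonikolas et al. (2010). For the quadratic inequality see Nelson (2015), which builds on an idea of Rudelson (1999). Decoupling by a random partition is classical; see Rudelson and Vershynin (2013). From NCJ we keep the variance bounds of Section 3, the selection inequality (4.1), the order of the truncation level and the absorption of the linear term by the bias. All of these are proved again below. Our contribution is to show that the Hanson–Wright device, applied to the empirical Mellin transform, yields the penalty of NCJ directly.

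Section 2 fixes the setting, and Section 3 decomposes the increments of the estimator. The two oracle inequalities are proved in Section 4, where we also explain the correction to the second one. The appendix contains the moment bounds and the example.

## 2 Methodology

**Model and estimation problem.** Let $Y_1,\dots,Y_n$, $n\ge2$, be independent copies of $Y=XU$, and let $g$ be their density. Fix $c\in\mathbb R$ and a measurable symmetric weight $w:\mathbb R\to[0,\infty)$. The Mellin transform and the parameter of interest are

$$
\mathcal M_c[h](t):=\int_0^\infty h(x)\,x^{c-1+2\pi \mathrm it}\,dx,\qquad
\theta:=\int_{\mathbb R}|\mathcal M_c[f](t)|^2w^2(t)\,dt .
$$

**Estimation strategy.** With $q:=w^2/|\mathcal M_c[\varphi]|^2$, the estimator with cut-off $k$ is

$$
\widehat\theta_k:=\frac1{n(n-1)}\sum_{i\ne j}\int_{-k}^kY_i^{c-1+2\pi \mathrm it}\,Y_j^{c-1-2\pi \mathrm it}\,q(t)\,dt .
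$$

We work under the hypotheses of NCJ.

**Assumption A1.** *(i) The densities $f$ and $\varphi$ are square integrable with respect to $x^{2c-1}dx$. (ii) The parameter $\theta$ is finite. (iii) The function $\mathcal M_c[\varphi]$ has no zeros, and $q$ is locally integrable. (iv) The moments $\mathbb EX^{2c-2}$ and $\mathbb EU^{2c-2}$ are finite, and $x^{2c-1}\varphi(x)$ is essentially bounded.*

**Notation.** Set

$$
v:=1\vee\mathbb EY^{2c-2},\qquad m:=\mathbb EY^{4c-4},\qquad
C_\varphi:=1\vee\frac{\operatorname{ess\,sup}_x x^{2c-1}\varphi(x)}{\mathbb EU^{2c-2}},\qquad \gamma:=C_\varphi v .
$$

By independence, $\mu:=\mathcal M_c[g]=\mathcal M_c[f]\,\mathcal M_c[\varphi]$. Define

$$
b_k:=\int_{|t|>k}q|\mu|^2,\qquad
\Lambda(k):=\int_{-k}^kq^2|\mu|^2,\qquad
\Delta(k):=\int_{-k}^kq^2,\qquad
\Delta^\infty(k):=\operatorname*{ess\,sup}_{[-k,k]}q^2 .
$$

The letter $\mathcal C$ stands for a universal constant whose value may vary.

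**Remark 2.1.** We assume throughout that $m<\infty$. Otherwise the first oracle inequality is void and the hypothesis of the second fails. A cut-off with $\Delta^\infty(k)=\infty$ receives an infinite penalty below and plays no role in the selection or in the bounds, so such cut-offs are discarded. We also exclude the trivial case where $w=0$ almost everywhere.

## 3 Decomposition and upper bound

Fix integers $0\le k<l$ and put $a:=q\,\mathbf 1_{\{k<|t|\le l\}}$. We regard $H:=\mathbb L^2([-l,l];\mathbb C)$ as a real Hilbert space, with inner product $\langle h,h'\rangle:=\operatorname{Re}\int h\overline{h'}$ and norm $|\cdot|_2$. Writing $|\cdot|_\infty$ for the essential supremum, we have

$$
|a|_2^2\le\Delta(l),\qquad |a|_\infty^2\le\Delta^\infty(l),\qquad |a\mu|_2^2\le\Lambda(l)\wedge\big(|a|_\infty b_k\big).\tag{3.1}
$$

For sequences $\chi=(\chi_j)_{j\le n}$ and $\eta=(\eta_j)_{j\le n}$ in $H$, define a symmetric bilinear form and a linear form by

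$$
Q(\chi,\eta):=\frac1{n(n-1)}\sum_{i\ne j}\langle\chi_i,a\eta_j\rangle,\qquad
W(\eta):=\frac1n\sum_j\langle\eta_j,a\mu\rangle .
$$

The random function $\psi_j(t):=Y_j^{c-1+2\pi\mathrm it}$ has mean $\mu$, and $\widehat\theta_l-\widehat\theta_k=Q(\psi,\psi)$. With $\zeta_j:=\psi_j-\mu$ this becomes

$$
\widehat\theta_l-\widehat\theta_k=(b_k-b_l)+Q(\zeta,\zeta)+2W(\zeta).\tag{3.2}
$$

We need two second-moment bounds. First,

$$
y^{2c-1}g(y)=\int_0^\infty x^{2c-2}f(x)\,(y/x)^{2c-1}\varphi(y/x)\,dx\le\gamma .
$$

The substitution $y=e^u$ and Plancherel's identity thus give, for $h\in H$,

$$
\mathbb E\langle\psi_1,h\rangle^2\le\gamma\int_{\mathbb R}\Big|\int_{-l}^le^{2\pi\mathrm iut}\,\overline{h(t)}\,dt\Big|^2du=\gamma|h|_2^2 .\tag{3.3}
$$

This bound and the bound $\mathbb E|\psi_1(t)|^2\le v$ persist if $\psi_1$ is multiplied by an indicator and then centred.

Second, suppose that the pairs $(\chi_j,\eta_j)$ are iid, centred and square integrable. Summands of $Q(\chi,\eta)$ with different index sets $\{i,j\}$ are then orthogonal, so that

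$$
\mathbb EQ(\chi,\eta)^2\le\frac4{n^2}\,\mathbb E\langle\chi_1,a\eta_2\rangle^2,\qquad
\mathbb EW(\eta)^2=\frac1n\,\mathbb E\langle\eta_1,a\mu\rangle^2 .\tag{3.4}
$$

Take $k=0$ in (3.2), and apply (3.3) to both terms of (3.4), conditionally on $Y_2$ for the first. We obtain

$$
\mathbb E\widehat\theta_l=\theta-b_l,\qquad
\operatorname{Var}\widehat\theta_l\le\frac{8\gamma v\,\Delta(l)}{n^2}+\frac{8\gamma\,\Lambda(l)}n .\tag{3.5}
$$

## 4 Data-driven estimation

Let $M\in\mathbb N$, and let $P$ be a nonnegative, possibly random, penalty on $\{1,\dots,M\}$. The contrast and the selected cut-off are

$$
A_P(k):=\max_{1\le l\le M}\big(|\widehat\theta_{k\wedge l}-\widehat\theta_l|^2-P(l)-P(k)\big)_+,\qquad
k_P\in\operatorname*{arg\,min}_{1\le k\le M}\{A_P(k)+P(k)\}.
$$

For every $k\le M$ these definitions give

$$
|\widehat\theta_{k_P}-\widehat\theta_k|^2\le A_P(k\wedge k_P)+P(k)+P(k_P)\le2\big(A_P(k)+P(k)\big),
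$$

and hence

$$
|\widehat\theta_{k_P}-\theta|^2\le2|\widehat\theta_k-\theta|^2+4P(k)+4A_P(k).\tag{4.1}
$$

Both penalties of NCJ are built from the nondecreasing sequences

$$
\omega_k:=2k^3\Big(1\vee\frac{\Delta^\infty(k)}n\Big),\qquad L_k:=\log\omega_k,
$$

$$
d_k:=\frac1n\sqrt{L_k\big(\Delta(k)\vee L_k\Delta^\infty(k)\big)},\qquad
r_k:=1\vee\frac{\omega_kL_k(2k\vee L_k)}n .
$$

From now on we fix $\kappa\ge10^7$. This covers every value of $\kappa$ admitted in the proofs of NCJ.

### 4.1 Partially data-driven penalty

Let $V(k):=\kappa\,d_k^2\,(C_\varphi^2v^2+r_k^2)$ and $\widetilde k:=k_V$.

**Theorem 4.1.** *Under Assumption A1, for every $M\in\mathbb N$ and $n\ge2$,*

$$
\mathbb E|\widehat\theta_{\widetilde k}-\theta|^2\le
\mathcal C\min_{1\le k\le M}\Big(b_k^2+V(k)+\frac{\gamma\,\Lambda(k)}n\Big)+\mathcal C\,\frac{\gamma^2+m^2}n .
$$

**Remark 4.2.** Since $\gamma\le C_\varphi v^2$ and $\gamma^2+m^2\le2C_\varphi^3v^3(1\vee m^2)$, this implies Theorem 4.1 of NCJ exactly as stated there.

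*Proof of Theorem 4.1.* We have

$$
A_V(k)\le\Gamma_k:=\sup_{l>k}\big(|\widehat\theta_l-\widehat\theta_k|^2-V(l)\big)_+ ,
$$

and Lemma B.1 below shows that $\mathbb E\Gamma_k\le\mathcal C\big(b_k^2+(\gamma^2+m^2)/n\big)$. Take expectations in (4.1), and use (3.5) together with $\gamma v\Delta(k)/n^2\le V(k)$. ∎

### 4.2 Fully data-driven penalty

The statistic $\widehat v^{\,2}:=1+n^{-1}\sum_jY_j^{4c-4}$ has mean $1+m\ge v^2$. Following NCJ, set

$$
\widehat V(k):=\kappa\,d_k^2\,(2C_\varphi^2\widehat v^{\,2}+r_k^2),\qquad
\overline V(k):=n^2d_k^2r_k^2,\qquad
M_n:=\max\{k:\overline V(k)\le n^2\overline V(1)\},
$$

and let $\widehat k:=k_{\widehat V}$ with $M=M_n$. Replacing $v^2$ in $V$ by the mean of $\widehat v^{\,2}$ gives

$$
V^*(k):=\kappa\,d_k^2\,\big(C_\varphi^2(1+m)+r_k^2\big),\qquad\text{so that}\qquad V\le V^*\le\mathbb E\widehat V\le2V^* .
$$

**Theorem 4.3.** *Let Assumption A1 hold and let $m=\mathbb EY^{4(c-1)}<\infty$. For every $n\ge2$,*

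$$
\mathbb E|\widehat\theta_{\widehat k}-\theta|^2\le
\mathcal C\min_{1\le k\le M_n}\Big(b_k^2+V^*(k)+\frac{\gamma\,\Lambda(k)}n\Big)+\frac{C_{f,\varphi}}n ,
$$

*where $C_{f,\varphi}:=\mathcal C\big(\gamma^2+m^2+\kappa C_\varphi^2m\overline V(1)\big)$ is nonincreasing in $n$.*

*Proof of Theorem 4.3.* For $l\le M_n$ we have $d_l^2\le\overline V(l)/n^2\le\overline V(1)$. Therefore

$$
A_{\widehat V}(k)\le\Gamma_k+\max_{l\le M_n}\big(V(l)-\widehat V(l)\big)_+
\le\Gamma_k+\kappa C_\varphi^2\overline V(1)\,(v^2-2\widehat v^{\,2})_+ .
$$

The last term vanishes if $v=1$. Otherwise $v$ is the mean of $Z:=n^{-1}\sum_jY_j^{2c-2}$, and

$$
v^2\le2Z^2+2(Z-v)^2\le2\widehat v^{\,2}+2(Z-v)^2 .
$$

In both cases $\mathbb E(v^2-2\widehat v^{\,2})_+\le2m/n$. Lemma B.1 now yields

$$
\mathbb EA_{\widehat V}(k)\le\mathcal Cb_k^2+C_{f,\varphi}/n .\tag{4.2}
$$

The result follows from (4.1), (3.5) and $\mathbb E\widehat V\le2V^*$. ∎

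**Remark 4.4.** Theorem 4.7 of NCJ assumes $\mathbb EY^{8(c-1)}<\infty$ and is printed with $V$ in place of $V^*$. Its proof uses the inequality $\mathbb E\widehat V\le4V$. Whenever that inequality holds, we have $V^*\le4V$, and Theorem 4.3 gives the printed bound. However, the inequality can fail when $m$ is much larger than $v^2$.

In general, Theorem 4.3 gives the printed bound with leading constant $\mathcal C(1+m)/v^2$. The rates in NCJ are derived under a uniform bound on $m$ and are not affected. The next proposition, which is not used elsewhere, shows that the printed bound cannot hold with a universal leading constant.

**Proposition 4.5.** *For no constant $C$ does the bound*

$$
\mathbb E|\widehat\theta_{\widehat k}-\theta|^2\le
C\min_{1\le k\le M_n}\Big(b_k^2+V(k)+\frac{C_\varphi v^2\Lambda(k)}n\Big)+O(1/n),\qquad n\to\infty,\tag{4.3}
$$

*hold in every model satisfying Assumption A1 and $\mathbb EY^{8(c-1)}<\infty$, even if the $O(1/n)$ term may depend on the model.*

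# Appendix

## A Auxiliary results

We write $\|Z\|_p:=(\mathbb E|Z|^p)^{1/p}$ for a real random variable, and $\|Z\|_p:=(\mathbb E|Z|_2^p)^{1/p}$ for an $H$-valued one.

**Lemma A.1** (Bernstein inequality for moments). *Let $p\ge3$ and $s>0$. Let $Z$ be a finite sum of independent centred real random variables $Z_j$ with $\sum_j\mathbb EZ_j^2\le s^2$ and $|Z_j|\le s/\sqrt p$. Then $\|Z\|_p\le s\sqrt p$.*

*Proof of Lemma A.1.* Put $\lambda:=\sqrt p/s$, so that $|\lambda Z_j|\le1$. The inequality $e^x\le1+x+\frac34x^2$ on $[-1,1]$ gives $\mathbb Ee^{\pm\lambda Z}\le e^{3p/4}$. Since $|x|^p\le(p/e)^pe^{|x|}$, we get $\mathbb E|\lambda Z|^p\le2e^{-p/4}p^p\le p^p$. ∎

The next lemma takes the place of the exponential inequality for U-statistics. We use the notation of Section 3.

**Lemma A.2** (Moments of the linear and the quadratic form). *Let $p\ge3$ and $\sigma>0$. Let $\xi_1,\dots,\xi_n$ be iid centred random functions in $H$ such that, for all $h\in H$ and $|t|\le l$,*

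$$
\mathbb E\langle\xi_1,h\rangle^2\le\sigma^2|h|_2^2,\qquad
\mathbb E|\xi_1(t)|^2\le\sigma^2,\qquad
|\xi_1(t)|^2\le\frac{n\sigma^2}{2lp}.
$$

*Then*

$$
\|W(\xi)\|_p\le\sigma\sqrt{p/n}\;|a\mu|_2,\qquad
\|Q(\xi,\xi)\|_p\le\frac{\sigma^2}n\big(12\sqrt p\,|a|_2+32\,p\,|a|_\infty\big).
$$

*Proof of Lemma A.2.* For $I\subseteq\{1,\dots,n\}$ put $S_I:=\sum_{j\in I}\xi_j$. Let $S$ be the full sum and let $\tau:=\sigma\sqrt{np}$. Since $|\xi_j|_2^2\le n\sigma^2/p$, Lemma A.1 with $s=\sigma\sqrt n\,|h|_2$ gives

$$
\|\langle S_I,h\rangle\|_p\le\tau|h|_2\qquad(h\in H).\tag{A.1}
$$

The choice $h=a\mu$ proves the first claim.

For a bounded real function $u$, let $T(u):=\sum_{i\ne j}\langle\xi_i,u\xi_j\rangle$. A given pair $i\ne j$ satisfies $i\in I$, $j\notin I$ for one quarter of all subsets $I$. Hence

$$
T(u)=4\cdot2^{-n}\sum_I\langle S_I,uS_{I^c}\rangle .
$$

Apply (A.1) conditionally on $(\xi_j)_{j\notin I}$. Then apply Jensen's inequality to $uS_{I^c}=\mathbb E[\,uS\mid(\xi_j)_{j\notin I}]$. This gives

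$$
\|T(u)\|_p\le4\tau\max_I\|uS_{I^c}\|_p\le4\tau\|uS\|_p .\tag{A.2}
$$

It remains to bound the finite number $R:=\|aS\|_p$. We have

$$
|aS|_2^2=D+T(a^2),\qquad D:=\sum_j|a\xi_j|_2^2 .
$$

Put $B:=n\sigma^2|a|_2^2$. Then $\mathbb ED\le B$ and the summands of $D$ lie in $[0,B/p]$, so their variances add up to at most $B^2/p$. Lemma A.1, applied to $D-\mathbb ED$ with $s=B/\sqrt p$, shows that $\|D\|_p\le2B$. Using (A.2) with $u=a^2$, we obtain

$$
R^2=\|D+T(a^2)\|_{p/2}\le2B+4\tau\|a^2S\|_p\le2B+4\tau|a|_\infty R .
$$

Thus $R\le\sqrt{2B}+4\tau|a|_\infty$. Finally, (A.2) with $u=a$ and $n(n-1)\ge n^2/2$ give $\|Q(\xi,\xi)\|_p\le8\tau R/n^2$, which implies the second claim. ∎

## B Proofs of Section 4

**Lemma B.1** (Concentration of the increments). *Under Assumption A1, for every $k\in\mathbb N$,*

$$
\mathbb E\Gamma_k=\mathbb E\sup_{l>k}\big(|\widehat\theta_l-\widehat\theta_k|^2-V(l)\big)_+\le\mathcal C\Big(b_k^2+\frac{\gamma^2+m^2}n\Big).
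$$

*Proof of Lemma B.1.* Fix $l>k$ and write $\omega:=\omega_l$. The definition of $\omega$ and the bound $2l\vee L_l\le\omega$ give

$$
\Delta(l)\le2l\Delta^\infty(l)\le\frac{n\omega}{l^2},\qquad
2l|a|_\infty\le\frac{\sqrt n\,\omega}{l^2},\qquad
d_l^2\le\frac{\omega^3}n,\qquad r_l\le\omega^3 .\tag{B.1}
$$

Let $\xi_j$ be the centred version of $\psi_j\mathbf 1\{Y_j^{2c-2}\le\omega/40\}$, and put $\eta_j:=\zeta_j-\xi_j$. Since $Q$ is symmetric and bilinear, (3.2) reads $\widehat\theta_l-\widehat\theta_k=(b_k-b_l)+G+G'$, where

$$
G:=Q(\xi,\xi)+2W(\xi),\qquad G':=Q(\zeta+\xi,\eta)+2W(\eta).
$$

*The truncated part.* Take $p:=10L_l\ge3$ and $\sigma^2:=\gamma\vee r_l$. The first two hypotheses of Lemma A.2 hold by (3.3) and the sentence following it. The third holds because $|\xi_1(t)|^2\le\omega/10\le nr_l/(2lp)$. Put $z:=\sigma^2d_l$, so that $\kappa z^2\le V(l)$. Lemma A.2 and (3.1) yield

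$$
\|G\|_p\le(12\sqrt{10}+320)\,z+2\sqrt{10\,z\,b_k}\le368z+b_k=:\beta .
$$

By (B.1) we have $z^2\le\gamma^2\omega^9/n$. Moreover $e^{-p}=\omega^{-10}$ and $\omega\ge l^2$. If $\beta=0$ then $G=0$, and otherwise

$$
\mathbb E(G^2-e^2\beta^2)_+\le\frac{\mathbb E|G|^p}{(e\beta)^{p-2}}\le e^2\omega^{-10}\beta^2\le\frac{\mathcal C}{l^2}\Big(b_k^2+\frac{\gamma^2}n\Big).\tag{B.2}
$$

*The remainder.* For all $t$ and $h$,

$$
\mathbb E|\eta_1(t)|^2\le\mathbb E\big[Y^{2c-2}\mathbf 1\{Y^{2c-2}>\omega/40\}\big]\le\frac{40m}\omega,\qquad
\mathbb E\langle\zeta_1+\xi_1,h\rangle^2\le4\gamma|h|_2^2 .
$$

Insert these bounds into (3.4), using the Cauchy–Schwarz inequality for $W(\eta)$. With (3.1) and (B.1) we get

$$
\mathbb EG'^2\le\frac{\mathcal Cm}\omega\Big(\frac{\gamma\Delta(l)}{n^2}+\frac{2l|a|_\infty b_k}n\Big)
\le\frac{\mathcal C}{l^2}\Big(\frac{\gamma m}n+\frac{m\,b_k}{\sqrt n}\Big)
\le\frac{\mathcal C}{l^2}\Big(b_k^2+\frac{\gamma^2+m^2}n\Big).\tag{B.3}
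$$

*Conclusion.* We have $|\widehat\theta_l-\widehat\theta_k|^2\le3(b_k^2+G^2+G'^2)$. Since $6e^2\cdot368^2<10^7\le\kappa$, we also have $3b_k^2+3e^2\beta^2\le V(l)+50b_k^2$. Hence

$$
\big(|\widehat\theta_l-\widehat\theta_k|^2-V(l)\big)_+\le50b_k^2+3(G^2-e^2\beta^2)_++3G'^2 .
$$

The first term on the right does not depend on $l$. Bound the supremum over $l$ of the other two by their sum over $l$, and apply (B.2) and (B.3). ∎

This completes the proofs of Theorems 4.1 and 4.3. It remains to give the example announced in Remark 4.4.

*Proof of Proposition 4.5.* Take $c=3/2$ and let $U$ be uniform on $(0,1)$. For $N\ge4$ put

$$
f:=(1-N^{-1})\mathbf 1_{(0,1)}+N^{-2}\mathbf 1_{(0,N)},\qquad
w(t):=\sum_{j\ge0}\mathbf 1\{2^j-1<|t|\le2^j\}.
$$

Then $\mathcal M_c[\varphi](t)=(3/2+2\pi\mathrm it)^{-1}$. The ratio $\mathcal M_c[f](t)/\mathcal M_c[\varphi](t)=1-N^{-1}+N^{-1/2+2\pi\mathrm it}$ has modulus in $[1/4,3/2]$. Assumption A1 holds, $Y$ is bounded, and

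$$
v=1,\qquad C_\varphi=2,\qquad m=(N+1-N^{-1})/9 .
$$

In what follows, the constants in $\lesssim$ and $\asymp$ depend only on $\kappa$, and $n$ is sufficiently large in terms of $N$. Summing over the intervals in the definition of $w$ gives, for $k\in\mathbb N$,

$$
b_k\asymp k^{-2},\qquad\Delta(k)\asymp\Delta^\infty(k)\asymp k^4,\qquad\Lambda(k)\asymp\log(2k).
$$

Let $\rho:=(\log n)/n$ and $K:=\rho^{-1/4}$. For $\sqrt K\le k\le K$ we have $\omega_k\asymp k^3$, $L_k\asymp\log n$, $r_k\asymp1$ and $d_k^2\asymp k^4\rho^2$. In particular $k\le M_n$. The choice $k=\lfloor K\rfloor$ shows that the minimum in (4.3) is $\lesssim\rho$.

Next put $k_1:=\lceil N^{-1/8}K\rceil$ and $k_2:=\lceil N^{-1/16}K\rceil$. By the definition of $\widehat k$ and (4.2),

$$
\mathbb E\widehat V(\widehat k)\le\mathbb E\big[A_{\widehat V}(k_1)+\widehat V(k_1)\big]
\lesssim k_1^{-4}+C_{f,\varphi}/n+Nk_1^4\rho^2\lesssim N^{1/2}\rho .
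$$

On the event $\{\widehat k>k_2,\ \widehat v^{\,2}\ge m\}$ we have $\widehat V(\widehat k)\ge\widehat V(k_2)\gtrsim N^{3/4}\rho$. Markov's inequality and the law of large numbers for $\widehat v^{\,2}$ therefore give $\mathbb P(\widehat k>k_2)\lesssim N^{-1/4}$.

By (3.5), $\operatorname{Var}\widehat\theta_k\lesssim\rho$ for $k\le K$. Both $\widehat\theta_k$ and $b_k$ are constant over the integers $2^j\le k<2^{j+1}$. Chebyshev's inequality thus yields

$$
\mathbb P\big(|\widehat\theta_k-\theta|<b_k/2\text{ for some }k\le k_2\big)\lesssim\sum_{j:\,2^j\le k_2}2^{4j}\rho\lesssim N^{-1/4}.
$$

For large $N$ it follows that $|\widehat\theta_{\widehat k}-\theta|\ge b_{k_2}/2$ with probability at least $1/2$. Consequently

$$
\mathbb E|\widehat\theta_{\widehat k}-\theta|^2\gtrsim k_2^{-4}\asymp N^{1/4}\rho .
$$

Since $1/n=o(\rho)$, the bound (4.3) would force $C\gtrsim N^{1/4}$ for all large $N$, which is impossible. ∎
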